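\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hn}{\hat\nu}
\newcommand{\bh}{\bar h}
\newcommand{\one}{\mathbf{1}}
\newcommand{\se}{\mathsf{e}}

\title{The Sharp Step Size for Reversible Diffusion in Global Non-Convex Optimization, and a Provable Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
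Fujino proposed to speed up Langevin Dynamics by a reversible diffusion whose coefficient rises from $1$ near the optimum to $1+\lambda$ far from it. The KL bound stated for its Euler--Maruyama discretization asks for a step size $\eta=O(\lambda^{-3/2})$ and contains two unevaluated quantities that depend on the iterates. We determine the correct step size. If the threshold at which the coefficient starts to rise is a regular value of the objective, then as $\lambda\to\infty$ and $\eta\lambda\to0$, the discretization error vanishes in KL divergence if and only if $\eta\lambda\log\lambda\to0$. We also prove a non-asymptotic bound that reaches this step size up to logarithms and replaces the two unknown quantities by constants of the Gibbs distribution. Evaluating them at low temperature, we show that the method attains high accuracy in exponentially fewer iterations than the Langevin algorithm with any constant step size.
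\end{abstract}

\section{Introduction}

Consider the problem
\[
\min_{x\in\R^n}F(x),
\]
where $F$ is of class $C^2$ and need not be convex. Write $x_*$ for a minimizer and $F_*=F(x_*)$. At large inverse temperature $\beta$ the Gibbs distribution $\nu\propto e^{-\beta F}$ concentrates near the minimizers, so it is enough to sample from $\nu$. Langevin Dynamics is the usual way to do so \cite{RRT,VW}. It is the case $a\equiv1$ of the family
\begin{equation}\label{sde}
dX_t=\bigl(-a\nabla F+\beta^{-1}\nabla a\bigr)(X_t)\,dt+\sqrt{2\beta^{-1}a(X_t)}\,dW_t ,
\end{equation}
all of whose members preserve $\nu$. Fujino \cite{Fujino} proposed the coefficient
\[
a(x)=1+\lambda\bigl(1-e^{-\vartheta((F(x)-c)^+)^2}\bigr),\qquad c>F_*,\quad\lambda\ge0,\quad0<\vartheta\le\beta^2,
\]
together with the Euler--Maruyama scheme
\begin{equation}\label{em}
X_{k+1}=X_k-\eta\bigl(a\nabla F-\beta^{-1}\nabla a\bigr)(X_k)+\sqrt{2\beta^{-1}\eta\,a(X_k)}\,Z_k,\qquad Z_k\sim\mathcal N(0,I_n).
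\end{equation}
Let $\rho_k$ be the law of $X_k$ and $H_\nu$ the KL divergence with respect to $\nu$. For $L$-smooth $F$ and under a log-Sobolev inequality with constant $\alpha$, the main theorem of \cite{Fujino} states that
\begin{equation}\label{old}
H_\nu(\rho_{k+1})\le e^{-\alpha\gamma_k\eta/\beta}H_\nu(\rho_k)+8\delta_k\eta^2nL^2
\quad\text{if}\quad
\eta\le\min\Bigl\{\frac{\delta_k}{(\lambda+2)^2L},\frac{\alpha\sqrt{\gamma_k}}{4\beta(\lambda+2)^{3/2}L^2}\Bigr\}.
\end{equation}
Here $\delta_k=\E[a(X_k)^2]$, and $\gamma_k\ge1$ is a ratio of Fisher informations during the $k$th step.\footnote{The condition is printed with $\vee$, but the proof uses both bounds. That proof also drops the drift $\nabla a$ from the Fokker--Planck equation and takes the conditional mean of $a$ outside a gradient. For non-constant $a$ this is not an exact identity, so we do not use \eqref{old}.} That paper leaves two problems open. One is to relax the restriction $\lambda^{-3/2}$, which its experiments suggest is too severe. The other is to evaluate $\gamma_k$ and $\delta_k$, without which \eqref{old} shows no gain over Langevin Dynamics.

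\subsection{Our Contributions}

We address both problems for the scheme \eqref{em} itself.
\begin{enumerate}
\item Under the hypotheses of \cite{Fujino} we prove a KL bound in which $\gamma_k$ and $\delta_k$ are replaced by constants $\gamma_*$ and $\delta_*$ that do not depend on the iterates (Theorem~\ref{main}). When $c$ is a regular value of $F$, it allows $\eta$ of order $1/\lambda$ up to logarithms (Corollary~\ref{cor}).
\item We find the exact threshold. For regular $c$, the discretization error vanishes precisely when $\eta\lambda\log\lambda\to0$ (Theorem~\ref{sharp}). In particular, it is not enough that the largest effective step $\eta(1+\lambda)$ tends to zero.
\item At low temperature we show that one can have $\gamma_*=\lambda e^{-o(\beta)}$ and $\delta_*=e^{o(\beta)}$ with $\lambda$ exponentially large. If $E_*$ is the energy barrier, accuracy $e^{-\sigma\beta}$ then costs $e^{\beta E_*+o(\beta)}$ iterations for $\sigma$ in an explicit range. The Langevin algorithm needs $e^{\beta(E_*+\sigma/2)-o(\beta)}$ iterations, whatever its constant step size (Theorem~\ref{acc}).
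\end{enumerate}

\subsection{Related Works}

For $\lambda=0$, \eqref{old} is the bound of Vempala and Wibisono \cite{VW}; see \cite{Naldi} for recent optimization guarantees in that case. Erdogdu, Mackey and Shamir \cite{EMS} analysed discretized diffusions with non-constant coefficients for global optimization.

Several works treat the Euler scheme with multiplicative noise. Pag\`es and Panloup \cite{PP} give total variation and Wasserstein bounds. Li, Wang and Wang \cite{LWW} prove a second-order KL bound on finite time intervals for $C^3$ coefficients. Falk et al.\ \cite{Falk} prove Wasserstein convergence of a tamed scheme with a position-dependent preconditioner. These results are for a fixed, uniformly elliptic coefficient. Our question concerns the dependence on the ratio $\sup a/\inf a=1+\lambda$ as it diverges, and our $a$ is only $C^{1,1}$.

The choice of the coefficient in continuous time is studied in \cite{ERY,Lelievre}, and time changes and adaptive steps in \cite{BV,Leroy}. Engquist, Ren and Yang \cite{ERY} name the joint treatment of spectral gap and discretization error as a direction for future work. Samplers with a rejection step reach high accuracy by other means \cite{CCDR}. Theorem~\ref{acc} compares two unadjusted schemes and makes no claim against those samplers.

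Our proofs borrow several ideas. Higher-order spectral gaps were used for multimodal sampling in \cite{KLV}. Cutting a function into disjointly supported slices comes from the improved Cheeger inequality of \cite{Kwok}. Lemma~\ref{invariant} is in the spirit of O'Cinneide's entrywise perturbation bound for finite chains \cite{OC}. We also use weak Poincar\'e inequalities \cite{RW}, the path argument of \cite{HKS}, and the duality approach to regularity of invariant measures \cite{BKR}.

\section{Preliminaries}

We write $\mu(\varphi)=\int\varphi\,d\mu$ and $\mu(\varphi;A)=\int_A\varphi\,d\mu$, and we use the same symbol for a law and its Lebesgue density.

\subsection{Reversible Diffusion}

The diffusion \eqref{sde} is reversible for $\nu$, with Dirichlet form $\beta^{-1}\nu(a\|\nabla\varphi\|^2)$. It is a time change of the Langevin diffusion whose invariant measure is $a\nu$. The chain \eqref{em} does not preserve $\nu$. Under the assumptions below it has a unique invariant law $\hn$ whenever $(1+\lambda)L\eta\le1/20$ (Lemma~\ref{lyap}). We call $H_\nu(\hn)$ the \emph{discretization error}.

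\subsection{Log-Sobolev and Poincar\'e Inequalities}

Put $H_\nu(\rho)=\rho(\log\frac\rho\nu)$ and $J_\nu(\rho)=\rho(\|\nabla\log\frac\rho\nu\|^2)$.

\begin{definition}
The law $\nu$ satisfies LSI with constant $\alpha>0$ if $H_\nu\le J_\nu/(2\alpha)$. The function $F$ is $L$-smooth if $\|\nabla^2F\|\le L$ in operator norm. We set $\kappa=\beta L/\alpha$.
\end{definition}

LSI implies the Poincar\'e inequality $\alpha\Var_\nu\varphi\le\nu(\|\nabla\varphi\|^2)$ and Talagrand's inequality $\alpha W_2^2(\rho,\nu)\le2H_\nu(\rho)$ \cite{BGL}. It is standard that $\kappa\ge1$. In the next two definitions $\varphi$ ranges over bounded Lipschitz functions.

\begin{definition}[Speed and error factors]
Let $\gamma_*$ be the largest $\gamma\in[1,1+\lambda]$ such that $\alpha\gamma\Var_\nu\varphi\le\nu(a\|\nabla\varphi\|^2)$ for all $\varphi$, and let
\[
\delta_*=1+\lambda^2\,\nu(F>c-1/\beta).
\]
We call $(\kappa_0,p)$ a \emph{weak Poincar\'e pair} if $\kappa_0\ge(1+\lambda)^{-1}$, $p\ge0$, and
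\[
\Var_\nu\varphi\le\frac{\kappa_0}{\beta L}\,\nu(a\|\nabla\varphi\|^2)+p\,(\sup\varphi-\inf\varphi)^2\qquad\text{for all }\varphi.
\]
For example, $(\kappa/\gamma_*,0)$ is such a pair.
\end{definition}

\begin{definition}[Spectral constant of $a\nu$]\label{Gamma}
Let $\Gamma$ be the infimum of $m^2\kappa'$ over integers $m\ge1$ and numbers $\kappa'\ge1$ such that
\[
\beta L\,\nu(a\varphi^2)\le\kappa'\,\nu(a\|\nabla\varphi\|^2)
\]
on a subspace of codimension at most $m$. Taking $m=1$ gives $\Gamma\le(1+\lambda)\kappa/\gamma_*$.
\end{definition}

Finally, fix any $D\ge c-F_*+\vartheta^{-1/2}$ such that $\|\nabla F\|^2\ge16nL/\beta$ on $\{F>F_*+D\}$. This is not an extra assumption, since by Lemma~\ref{gibbs} the second property holds once $D\ge19nL/\alpha$. Set
\[
R=\beta D+n\log\Bigl(e+\frac{\beta}{\alpha\eta}\Bigr).
\]

\section{Main Results}

\subsection{Theory}

\begin{theorem}\label{main}
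There are universal constants $c_0,C>0$ with the following property. Let $\nu$ satisfy LSI with constant $\alpha$, let $F$ be $L$-smooth, and let $\vartheta\le\beta^2$. If
\[
B:=\Gamma R^9(1+\lambda)L\eta\le c_0,
\]
then for every $k\ge1$,
\[
H_\nu(\rho_k)\le\exp\Bigl(14R-\frac{\alpha\gamma_*\eta k}{40\beta}\Bigr)\bigl(1+H_\nu(\rho_0)\bigr)+C\min\Bigl\{B,\ R^7\kappa L\eta\,\frac{\delta_*}{\gamma_*}\Bigr\}.
\]
The second entry of the minimum may be replaced by $R^7\kappa_0L\eta\,\delta_*+pB$ for any weak Poincar\'e pair $(\kappa_0,p)$.
\end{theorem}

All proofs are in Appendix~\ref{proofs}.

\begin{remark}
If $\gamma_k\equiv\gamma$ and $\delta_k\equiv\delta$ were known, \eqref{old} would give the rate $\alpha\gamma\eta/\beta$ and a limiting error of order $n\kappa L\eta\,\delta/\gamma$. Theorem~\ref{main} has this form with $\gamma_*$ and $\delta_*$. The price is the powers of $R$ and the factor $e^{14R}$, which amounts to a burn-in of $O(R)$ relaxation times. For $\lambda=0$ and moderate $\kappa$, the bound of \cite{VW} depends better on $n$. Our gain is for large $\lambda$ and at low temperature.
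\end{remark}

Recall that $c$ is a regular value if $\nabla F\ne0$ on $\{F=c\}$.

\begin{corollary}\label{cor}
Fix $F,\beta,c,\vartheta$ as in Theorem~\ref{main}, with $c$ a regular value. Then $\sup_{\lambda\ge0}\Gamma<\infty$. Hence there is $C'$, independent of $\lambda$ and $\eta$, such that Theorem~\ref{main} applies whenever $\lambda\ge2$ and $\eta\le(C'\lambda\log^9\lambda)^{-1}$.
\end{corollary}

One might expect the logarithms to be an artifact. Exactly one of them is necessary.

\begin{theorem}\label{sharp}
Fix $F,\beta,c,\vartheta$ as in Corollary~\ref{cor}. Along any sequence of parameters with $\lambda\to\infty$ and $\eta\lambda\to0$,
\[
H_\nu(\hn)\to0\qquad\Longleftrightarrow\qquad\eta\lambda\log\lambda\to0 .
\]
\end{theorem}

Here is the heuristic reason. Just above the level $c$ we have $a\approx1+\lambda\vartheta(F-c)^2$, so $F-c$ performs a multiplicative random walk. Discretization lowers the density by a relative amount of order $\eta\lambda$ across each dyadic scale of $F-c$. These errors all have the same sign, and the number of scales between $\lambda^{-1/2}$ and $1$ is of order $\log\lambda$.

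\subsection{Choice of Parameters}

We now fix $F,c,\vartheta$ and let $\beta\to\infty$. Let $\mathsf H(x)$ be the infimum of $\max F$ over continuous paths from $x$ to $x_*$. The energy barrier is $E_*=\sup_x(\mathsf H(x)-F(x))$.

\begin{theorem}\label{acc}
Let $F$ be $L$-smooth with $\liminf_{\|x\|\to\infty}\langle x,\nabla F(x)\rangle/\|x\|^2>0$ and $E_*>0$. Choose $c>F_*$ so that $x_*$ is the only critical point in $\{F\le c\}$. Let $0<\sigma\le\min\{E_*,(c-F_*)/2\}$ and $\varepsilon=e^{-\sigma\beta}$.
\begin{enumerate}
\item[(i)] LSI holds with some $\alpha=e^{-\beta E_*+o(\beta)}$. For $\lambda=e^{\sigma\beta}$ we have $\gamma_*=\lambda e^{-o(\beta)}$ and $\delta_*=e^{o(\beta)}$. With a suitable $\eta=e^{-o(\beta)}/\lambda$ and any $\rho_0$ such that $H_\nu(\rho_0)\le e^{O(\beta)}$,
\[
H_\nu(\rho_k)\le\varepsilon\qquad\text{for all }k\ge e^{\beta E_*+o(\beta)}.
\]
\item[(ii)] There is $\rho_0$ with $H_\nu(\rho_0)=O(\beta)$ such that, for $\lambda=0$ and every $\eta=\eta(\beta)>0$, if $H_\nu(\rho_k)\le\varepsilon$ for all $k\ge N$, then $N\ge e^{\beta(E_*+\sigma/2)-o(\beta)}$.
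\end{enumerate}
\end{theorem}

Thus the scheme crosses barriers at the speed of its large step $\eta\lambda$, while its error is controlled by its small step $\eta$. It saves a factor of at least $\varepsilon^{-1/2+o(1)}$ in gradient evaluations.

The Rastrigin function used in \cite{Fujino}, namely $F=\sum_i(y_i^2+5-5\cos2\pi y_i)$ with $y_i=x_i-2$, satisfies the assumptions for $0<c\le1/4$. Indeed, every critical point other than $x_*$ has a coordinate with $|y_i|>1/2$. Also $E_*>9$, because a path from $y=(1,0,\dots,0)$ to $y=0$ must cross $y_1=1/2$.

\section{Conclusion and Future Work}

The scheme \eqref{em} is consistent exactly when $\eta=o(1/(\lambda\log\lambda))$ in the regime of Theorem~\ref{sharp}, and at low temperature it is provably faster than the Langevin algorithm. Three questions remain. The powers of $R$ in Theorem~\ref{main} have not been optimized. Theorem~\ref{sharp} gives no rate in the logarithmic window that Corollary~\ref{cor} leaves uncovered. Finally, like the theorem of \cite{Fujino}, our results concern a fixed threshold $c$ and do not cover the variant that updates $c$ during the run.

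\appendix

\section{Preparation for the Proofs}

Rescale space by $x\mapsto\sqrt{\beta L}\,x$ and put $V=\beta(F-F_*)$. Then $\min V=0$, $\|\nabla^2V\|\le1$ and $\|\nabla V\|^2\le2V$, and $\nu=e^{-V}/Z_V$ satisfies LSI with constant $1/\kappa$. A step from $x$ leads to $Y=x+\xi$, where
\[
\xi=b(x)+\sqrt{2h(x)}\,Z,\qquad b=\nabla h-h\nabla V,\qquad h=L\eta a .
\]
Let $K$ be this Markov kernel. Put
\[
h_0=L\eta,\quad\bh=(1+\lambda)h_0,\quad r=(1+\lambda)^{-1/2},\quad v_c=\beta(c-F_*),\quad\tau=\sqrt\vartheta/\beta\le1,\quad u=\tau(V-v_c).
\]
Then $h=h_0+(\bh-h_0)(1-e^{-(u^+)^2})$ and $\beta D\ge v_c+1/\tau$. Let dots denote derivatives in $V$. From $t^2e^{-t^2}\le1-e^{-t^2}$ we get
\begin{equation}\label{coef}
\dot h^2\le4\tau^2\bh h,\qquad|\ddot h|\le2\tau^2\bh,\qquad0\le\dot h\le\bh,\qquad(V-v_c)\dot h\le2h .
\end{equation}
Until the end of Appendix~\ref{pfmain}, the constants $C$ and those in $O(\cdot)$ are universal.

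\begin{lemma}\label{gibbs}
We have $V\le n+\frac\kappa2(\|\nabla V\|+2\sqrt n)^2$, $Z_V\le(8\pi\kappa^2)^{n/2}$ and $\nu(e^{V/2})\le(2\kappa)^{n/2}$. The sublevel sets of $V$ are compact.
\end{lemma}

\begin{proof}
Let $\rho=\mathcal N(x,I_n)$. Smoothness gives $Z_V\ge(2\pi)^{n/2}$ and $|\rho(V)-V(x)|\le n/2$. Hence
\[
V(x)-n\le H_\nu(\rho)\le-\log\nu(x)-\tfrac n2\log2\pi,\qquad J_\nu(\rho)\le(\|\nabla V(x)\|+2\sqrt n)^2 .
\]
LSI gives the first claim. Talagrand's inequality gives $\nu(x)\le(2\pi)^{-n/2}e^{-\|x-\bar x\|^2/(2\kappa)}$, where $\bar x$ is the mean of $\nu$. So $V$ is coercive and $\int\sqrt\nu\,dx\le(8\pi\kappa^2)^{n/4}$. The other claims follow from $1\le\nu(e^{V/2})=Z_V^{-1/2}\int\sqrt\nu\,dx$.
\end{proof}

\begin{lemma}\label{lyap}
Let $\bh\le1/20$ and $\varrho=\bh/(20\kappa)$. Then $4\log K(e^{V/4})\le V+4\bh V+3n\bh$ everywhere, and
\[
KV\le4\log K(e^{V/4})\le(1-\varrho)V\qquad\text{on }\{V\ge\beta D+8\}.
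\]
The kernel $K$ has a unique invariant law $\hn$, and $\hn(e^{V/4})<\infty$.
\end{lemma}

\begin{proof}
Write $b=-h^*\nabla V$ with $h^*=h-\dot h\in[-\bh,\bh]$. Smoothness gives
\[
V(Y)-V(x)\le(-h^*+h^{*2})\|\nabla V\|^2+\sqrt{2h}\,\nabla V\cdot Z+2h\|Z\|^2 .
\]
A Gaussian integral yields $4\log K(e^{V/4})-V\le(-h^*+h^{*2}+0.3h)\|\nabla V\|^2+3nh$, which implies the first bound. If $V\ge\beta D+8$, then $h^*\in[\frac34h,h]$, $h\ge\bh/2$ and $\|\nabla V\|^2\ge16n$. Lemma~\ref{gibbs} then gives $V\le2\kappa\|\nabla V\|^2$, so the right side is at most $-0.2h\|\nabla V\|^2\le-\varrho V$. The bound on $KV$ is Jensen's inequality. Since $K$ is Feller, the Krylov--Bogoliubov argument gives $\hn$ with the stated moment. It is unique because $K$ has a positive density.
\end{proof}

Assume from now on that $B\le c_0$, with $c_0$ small. Then $\bh R^9\le c_0$ and $e^R\ge(\kappa/h_0)^n$. Also $R\ge\max\{n,\beta D+8\}$, and $R$ exceeds any prescribed constant. Put
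\[
\bar R=1000R,\qquad\iota=e^{-400R},\qquad g=\alpha\gamma_*\eta/\beta\in[e^{-R},\bh/\kappa].
\]
Lemma~\ref{lyap} gives $K(e^{V/4})\le e^{-\varrho}e^{V/4}+e^{(R+1)/4}$, and the density of $K$ is at most $(4\pi h_0)^{-n/2}$. With Lemma~\ref{gibbs}, this gives for every $j\ge0$ and every law $\rho$
\begin{equation}\label{mom}
\nu(e^{V/2})\le e^R,\qquad\hn(e^{V/4})\le e^{2R},\qquad\sup_{\{V\le R\}}K^j(e^{V/4})\le e^{2R},\qquad\frac{\rho K}{\nu}\le e^{R+V}.
\end{equation}
In the rest of this appendix $X\sim\nu$, $Y=X+\xi\sim K(X,\cdot)$, and
\[
\cE(\psi)=\E(\psi(Y)-\psi(X))^2,\qquad d_\psi(x)=\int|\psi(y)-\psi(x)|\,K(x,dy).
\]

\begin{lemma}\label{grad}
For bounded measurable $\psi$, the function $K\psi$ is Lipschitz and $h\|\nabla K\psi\|^2\le K(\psi^2)-(K\psi)^2$ a.e. Consequently
\begin{equation}\label{disc}
\nu(h\|\nabla K\psi\|^2)+\nu((\psi-K\psi)^2)\le\cE(\psi),\qquad\Var_\nu\psi\le4\cE(\psi)/g .
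\end{equation}
If $0\le\psi\le1$, then also $\sqrt h\,\|\nabla K\psi\|\le C\sqrt R\,d_\psi+e^{-499R}$ a.e.
\end{lemma}

\begin{proof}
We have $\|\nabla V\|^2\le2R(1+u^+)$ and $|\ddot h|+\dot h+\dot h^2/h\le C\bh/(1+u^+)$. So $\|\nabla b\|+\|\nabla h\|^2/h\le C\bh R$ a.e. Differentiating the Gaussian density in a unit direction $e$ gives $\partial_eK\psi(x)=\E_x[(\psi(Y)-\psi(x))S]$, where
\[
S=\frac{(e+\partial_eb)\cdot Z}{\sqrt{2h}}+\frac{\partial_eh}{2h}(\|Z\|^2-n),\qquad\E S=0,\qquad h\,\E S^2\le\tfrac12+C\bh R^2\le1 .
\]
Cauchy--Schwarz gives the first claim. Then \eqref{disc} follows, using $g\Var_\nu\varphi\le\nu(h\|\nabla\varphi\|^2)$ for $\varphi=K\psi$. On $\{\|Z\|^2\le4\bar R\}$ we have $\sqrt h|S|\le C\sqrt R$. The complement has probability at most $2^{n/2}e^{-\bar R}\le e^{-999R}$, and there we use Cauchy--Schwarz again.
\end{proof}

The failure of $K$ to preserve $\nu$ is measured by
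\[
\se=h+\one_{\{V>v_c-r\}}\bigl(\sqrt{\bh h}+\tau^2\bh\|\nabla V\|^2\bigr),\qquad\omega=C_1R^{5/2}\,\se\,\one_{\{V\le\bar R\}},
\]
where $C_1$ is a large universal constant.

\begin{lemma}\label{flux}
For measurable $\psi:\R^n\to[0,1]$,
\[
|\E[\psi(Y)-\psi(X)]|\le\E\bigl[\omega(X)|\psi(Y)-\psi(X)|\bigr]+\iota .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: local bounds.} Let $V(y)\le2\bar R$ and $\|x-y\|^2\le32\bar Rh(y)$. Then $|V(x)-V(y)|\le CR\sqrt{h(y)}\le1$. By \eqref{coef}, $|\sqrt{h(x)}-\sqrt{h(y)}|\le\sqrt{\bh}\,|V(x)-V(y)|$, so $h(x)/h(y)\in[\frac12,2]$. If $V(y)\le v_c-r$, then $|V(x)-V(y)|\le CR\sqrt{\bh}\,r<r$ and $h$ is constant on this ball. In either case \eqref{coef} gives, a.e.\ on the ball,
\begin{equation}\label{local}
h+\|\nabla h\|^2/h+\|\nabla^2h\|\le C\se(y)\le CR\bh .
\end{equation}
Let $\mathcal G=\{V(X)\le\bar R+1,\ \|\xi\|^2\le16\bar Rh(X)\}$, and for $t\in[0,1]$ let $\mathcal G_t=\mathcal G\cap\{V(X+t\xi)\le\bar R\}$. The event $\mathcal G_t$ contains $\{V(X)\le\bar R-1,\ \|Z\|^2\le4\bar R\}$. So $\Prob(\mathcal G_t^c)\le e^{-497R}$ by \eqref{mom}.

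\emph{Step 2: change of variables.} Put $y=x+t\xi$ and $\xi=\sqrt{2h(y)}\,z$. For $V(y)\le\bar R$, Step 1 shows that the $z$-section $\mathcal Z$ of $\mathcal G$ lies between the balls $\{\|z\|^2\le4\bar R\}$ and $\{\|z\|^2\le16\bar R\}$. Let $\mathsf g$ be the standard Gaussian density. The joint density of $(y,z)$ is $\nu(y)\mathsf g(z)e^{W}$, where
\[
W=V(y)-V(x)+\frac n2\log\frac{h(y)}{h(x)}-\frac{\|z\|^2}2\Bigl(\frac{h(y)}{h(x)}-1\Bigr)+\frac12\,\xi\cdot\nabla(\log h-V)(x)-\frac{\|b(x)\|^2}{4h(x)} .
\]
Let $\mathsf p=\sqrt{2h}\,\nabla V$ and $\mathsf q=\sqrt{2h}\,\nabla\log h$, evaluated at $y$. Then $\|\mathsf p\|^2\le CR\se$ and $\|\mathsf q\|^2\le C\se$. By \eqref{local}, $\nabla\log h$ and $\nabla V$ are $C\se/h$-Lipschitz on the ball. Taylor's formula gives, on $\mathcal Z$,
\[
W=A_t(z)+O(R^2\se),\qquad A_t(z)=t\,\mathsf p\cdot z+\tfrac t2(n-\|z\|^2)\,\mathsf q\cdot z+\tfrac12(\mathsf q-\mathsf p)\cdot z .
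\]
There $|A_t|\le CR^2\sqrt{\bh}\le1$, so $e^W=1+A_t+O(A_t^2+R^2\se)$. Gaussian moments give
\[
\int A_t\,\mathsf g=0,\qquad\int zA_t\,\mathsf g=(t-\tfrac12)(\mathsf p-\mathsf q),\qquad\|A_t\|_{L^4(\mathsf g)}^2\le CR\se .
\]
Also $\mathsf g(\mathcal Z^c)^{1/2}\le e^{-R}\le\se$. Testing the vector integral against unit vectors, we obtain
\begin{equation}\label{twomom}
\int_{\mathcal Z}e^W\mathsf g=1+O(R^2\se),\qquad\int_{\mathcal Z}z\,e^W\mathsf g=(t-\tfrac12)(\mathsf p-\mathsf q)+O(R^2\se).
\end{equation}

\emph{Step 3.} Write $\psi=\varphi+\chi$ with $\varphi=K\psi$, so that $|\chi|\le d_\psi\le1$. The first formula in \eqref{twomom} at $t=1$ gives
\[
|\E[\chi(Y)-\chi(X)]|\le CR^2\nu(\se\,d_\psi;V\le\bar R)+2e^{-497R}.
\]
Next, $\varphi(Y)-\varphi(X)=\int_0^1\nabla\varphi(X+t\xi)\cdot\xi\,dt$ almost surely. On $\mathcal G$ the integrand is $O(\sqrt R)$ by Lemma~\ref{grad}. Apply the second formula in \eqref{twomom} on $\mathcal G_t$. Its main term integrates to zero in $t$, so
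\[
|\E[\varphi(Y)-\varphi(X)]|\le CR^2\nu(\se\sqrt h\,\|\nabla\varphi\|;V\le\bar R)+C\sqrt R\,e^{-497R}.
\]
The last bound of Lemma~\ref{grad} finishes the proof.
\end{proof}

Near the level $c$, the ratio $\se^2/(\bh h)$ can be of order $\lambda$. The next lemma removes this loss by an integration by parts.

\begin{lemma}\label{hardy}
For bounded Lipschitz $\varphi$, we have $\nu(\omega^2\varphi^2)\le CR^7\bh\,\nu\bigl(h\varphi^2+h\|\nabla\varphi\|^2\bigr)$.
\end{lemma}

\begin{proof}
Let $v=V-v_c+r$. Since $h\ge r^2\bh$ and $h\ge\frac12\tau^2\bh\min\{(V-v_c)^+,1\}^2$,
\begin{equation}\label{hlow}
\tau^2\bh\min\{v^+,2\}^2\le Ch .
\end{equation}
We have $\se^2\le C\bh h+C\tau^2\bh^2\|\nabla V\|^4\one_{\{v>0\}}$. On $\{v\ge2,\ V\le\bar R\}$ this is at most $CR^2\bh h$.

It remains to treat $T=\{0<v<2\}$. There $\|\nabla V\|^2\le2R$ and $\nu$ varies by a factor of at most $e^2$. Let $I=\int_T\|\nabla V\|^4\varphi^2dx$ and $\zeta(v)=(1-|v-1|)^+$. The divergence of $\zeta(v)\varphi^2\|\nabla V\|^2\nabla V$ has Lebesgue integral zero. Hence
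\[
I\le2\int_{\{1<v<2\}}\|\nabla V\|^4\varphi^2dx+\int_Tv\Bigl((n+2)\|\nabla V\|^2\varphi^2+2\|\nabla V\|^3|\varphi|\,\|\nabla\varphi\|\Bigr)dx .
\]
By Young's inequality the right side is at most $I/2+CR^2\int_Tv^2(\varphi^2+\|\nabla\varphi\|^2)\,dx$. Absorb $I/2$, multiply by $\tau^2\bh^2$, and use \eqref{hlow}.
\end{proof}

\begin{lemma}\label{invariant}
Let $f=\hn/\nu$. There are a number $\Theta\le C\sqrt B\le1/6$ and a set $\cS$ such that
\[
|f-1|\le3\Theta\ \text{ on }\cS,\qquad\nu(\cS^c)\le e^{-300R},\qquad\hn(\cS^c)\le e^{-57R}.
\]
If $\tilde f$ is $f$ clipped to $[1-3\Theta,1+3\Theta]$, then $\cE(\tilde f)\le CR^7h_0^2\delta_*$.
\end{lemma}

\begin{proof}
Choose $(m,\kappa')$ in Definition~\ref{Gamma} with $m^2\kappa'\le2\Gamma$. Put $\theta^2=C\kappa'R^7\bh$ with $C$ large, so that $\omega\le\theta$ and $e^{-R}\le\theta\le1$. Write $\psi=K\psi+(\psi-K\psi)$ and apply Lemma~\ref{hardy} and \eqref{disc}. This gives
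\begin{equation}\label{spec}
\nu(\omega^2\psi^2)\le\theta^2\cE(\psi)
\end{equation}
for all $\psi$ in a subspace of the bounded measurable functions of codimension at most $m$.

\emph{Step 1: flux through a level set.} For $s\in[0,3]$ let $\psi=\one_{\{f>s\}}$ and $\mathcal C_s=\{\psi(X)\ne\psi(Y)\}$. Invariance of $\hn$ says that $\E[f(X)(\psi(X)-\psi(Y))]=0$. By Lemma~\ref{flux},
\begin{equation}\label{cut}
\E[|f(X)-s|;\mathcal C_s]=s\,\E[\psi(Y)-\psi(X)]\le3\E[\omega(X);\mathcal C_s]+3\iota .
\end{equation}
Let $w=48\theta$. Where $|f(X)-s|\ge w$ we have $3\omega(X)\le\frac12|f(X)-s|$. Therefore
\begin{equation}\label{cut2}
\E[|f(X)-s|;\mathcal C_s]\le6\E[\omega(X);\mathcal C_s,\ |f(X)-s|<w]+6\iota .
\end{equation}

\emph{Step 2: slices.} Let $N=\lceil400R\rceil$ and $\Theta=(5m+1)(4N+1)w$, so $\Theta\le C\sqrt B$. Fix $[t,t+\Theta]\subset[0,3]$. For $j\in\mathbb Z$ put
\[
t_j=t+jw,\qquad\psi_j=\min\{1,(f-t_j)^+/w\},\qquad\cE_j=\cE(\psi_j)\le1,\qquad\chi_j=\psi_{j-2}-\psi_{j+2}.
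\]
The function $\chi_j$ equals $1$ on $\{t_{j-1}\le f\le t_{j+2}\}$ and vanishes outside $\{t_{j-2}<f<t_{j+3}\}$. Also $\cE(\chi_j)\le\cE_{j-2}+\cE_{j+2}$, because the increments of $\psi_{j-2}$ and $\psi_{j+2}$ have the same sign.

Let $[t_j,t_{j+1}]\subset[t,t+\Theta]$. The levels $s\in[t_j,t_{j+1}]$ for which $\mathcal C_s$ occurs form an interval of length $w|\psi_j(Y)-\psi_j(X)|$, lying on one side of $f(X)$. Integrating \eqref{cut2} in $s$ and using Cauchy--Schwarz gives $\frac12w^2\cE_j\le6w(\cE_j\,\nu(\omega^2\chi_j^2))^{1/2}+6w\iota$. Hence
\begin{equation}\label{rec}
\cE_j\le144\,w^{-2}\nu(\omega^2\chi_j^2)+24\iota/w .
\end{equation}

Call $j$ bad if $\nu(\omega^2\chi_j^2)>2\theta^2\cE(\chi_j)$. Within a residue class modulo $5$ the $\chi_j$ have disjoint supports, so $\cE(\sum c_j\chi_j)\le2\sum c_j^2\cE(\chi_j)$. If a class had $m+1$ bad indices, every nonzero combination of their $\chi_j$ would violate \eqref{spec}, which is impossible. So there are at most $5m$ bad indices, and some block of $4N+1$ consecutive slices in $[t,t+\Theta]$ has none.

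In this block \eqref{rec} gives $\cE_j\le\frac14\max\{\cE_{j-2},\cE_{j+2}\}+\iota/(2\theta)$. Iterating $N$ times from the middle index $j$ gives $\cE_j\le4^{-N}+\iota/\theta\le2\iota/\theta$. By \eqref{disc},
\begin{equation}\label{conc}
\nu(f\le t)\,\nu(f\ge t+\Theta)\le\Var_\nu\psi_j\le\frac{8\iota}{\theta g}\le e^{-397R}.
\end{equation}

\emph{Step 3.} Let $\mathsf m\le2$ be a median of $f$ under $\nu$, and let $\cS=\{|f-\mathsf m|<\Theta\}$. Apply \eqref{conc} with $t=\mathsf m$, and with $t=\mathsf m-\Theta$ if this is nonnegative. We get $\nu(\cS^c)\le e^{-300R}$. By \eqref{mom}, $\nu(f^{5/4})=\hn(f^{1/4})\le e^{3R}$, so H\"older's inequality gives $\hn(\cS^c)\le e^{-57R}$. The ratio $\hn(\cS)/\nu(\cS)=1+O(e^{-57R})$ is within $\Theta$ of $\mathsf m$. Hence $|\mathsf m-1|\le2\Theta$.

Finally, integrating \eqref{cut} over $[1-3\Theta,1+3\Theta]$ gives $\cE(\tilde f)\le C\nu(\omega^2)+C\iota$. Moreover $\nu(\se^2;V\le\bar R)\le h_0^2+CR^2\bh^2\nu(V>v_c-1)\le CR^2h_0^2\delta_*$.
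\end{proof}

\section{Main Proofs}\label{proofs}

\subsection{Proof of Theorem~\ref{main}}\label{pfmain}

\emph{Step 1: tails.} Let $T$ be the first time at which $V(X_j)\le R$. Lemma~\ref{lyap} gives $\E[V(X_j);T>j]\le e^{-\varrho j}\rho_0(V)$. By \eqref{mom} and the strong Markov property, $\E[e^{V(X_j)/4};T\le j]\le e^{2R}$. Since $\varrho\ge g/20$,
\begin{equation}\label{tail}
\rho_j(V;V>24R)\le e^{-gj/20}\rho_0(V)+24Re^{-4R}.
\end{equation}
The variational formula for entropy gives $\rho_0(V)\le2H_\nu(\rho_0)+2R$.

\emph{Step 2: convergence to $\hn$.} Let $0\le\varphi\le1$. Since $\frac12\le f\le\frac32$ on $\cS$, Lemmas~\ref{grad} and~\ref{invariant} give
\begin{align*}
\Var_{\hn}K\varphi&\le\tfrac32\Var_\nu K\varphi+e^{-57R}\le\tfrac3{2g}\,\nu\bigl(K(\varphi^2)-(K\varphi)^2\bigr)+e^{-57R}\\
&\le\tfrac3g\bigl(\Var_{\hn}\varphi-\Var_{\hn}K\varphi\bigr)+e^{-56R}.
\end{align*}
By iteration, $\Var_{\hn}K^j\varphi\le e^{-gj/4}+e^{-56R}$.

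The restriction of $\rho_{\lceil k/2\rceil}$ to $\cS\cap\{V\le24R\}$ is at most $2e^{25R}\hn$, by \eqref{mom}. The remaining mass is at most $\rho_{\lceil k/2\rceil}(V>24R)+e^{25R}\nu(\cS^c)$. Apply Cauchy--Schwarz on the first part, with $j=\lfloor k/2\rfloor$. For $f_k=\rho_k/\nu$ we obtain
\begin{equation}\label{tv}
\nu(|f_k-f|)\le C\bigl(e^{-gk/40}\rho_0(V)+e^{13R-gk/16}+e^{-4R}\bigr).
\end{equation}

\emph{Step 3: entropy.} Let $\Psi(s)=s\log s-s+1$, so that $H_\nu(\rho_k)=\nu(\Psi(f_k))$. By convexity,
\[
\Psi(s)\le(t-1)^2+|s-t|(2+\log^+s)\qquad\text{for }s\ge0,\ t\in[\tfrac12,\tfrac32].
\]
On $\{V\le24R\}$ use this with $t=\tilde f$ and $\log f_k\le25R$. Elsewhere use $\Psi(f_k)\le1+2Vf_k$. Since $\nu(|f-\tilde f|)\le3e^{-57R}$, \eqref{tail} and \eqref{tv} give
\[
H_\nu(\rho_k)\le\nu((\tilde f-1)^2)+e^{14R-gk/40}(1+H_\nu(\rho_0))+CR^2e^{-4R}.
\]
The last term is at most $h_0^2\le\min\{B,\kappa_0h_0\}$. The first is at most $9\Theta^2\le CB$. It is also at most $\Var_\nu\tilde f+h_0^2$. For a weak Poincar\'e pair, \eqref{disc} and Lemma~\ref{invariant} give
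\[
\Var_\nu\tilde f\le2\cE(\tilde f)+2\Var_\nu K\tilde f\le\frac{4\kappa_0}{h_0}\cE(\tilde f)+72p\Theta^2\le C\bigl(R^7\kappa_0h_0\delta_*+pB\bigr).
\]
The pair $(\kappa/\gamma_*,0)$ gives the bound displayed in the theorem. \qed

\subsection{Proof of Corollary~\ref{cor}}

We use the original coordinates. Keeping $F,c,\vartheta,D$ fixed, we prove that
\begin{equation}\label{Gpoly}
\Gamma\le C\beta^{n+1}\qquad\text{for all }\lambda\ge0,
\end{equation}
at the given $\beta$ and at all larger values. Here $C$ does not depend on $\beta$ or $\lambda$. The second claim of the corollary follows, because $R=O(\log(1/\eta))$ for fixed $\beta$ and small $\eta$.

For $w=\varphi\sqrt\nu$, integration by parts gives
\begin{equation}\label{ground}
\nu(\|\nabla\varphi\|^2)=\int\|\nabla w\|^2+\Bigl(\frac{\beta^2}4\|\nabla F\|^2-\frac\beta2\Delta F\Bigr)w^2\,dx .
\end{equation}
The bracket is at least $-n\beta L/2$ everywhere, and at least $\beta L$ outside the compact set $\{F\le F_*+D\}$. Cover this set by $O(\beta^{n/2})$ disjoint cubes of side $(n\beta L)^{-1/2}$, and require $w$ to have mean zero on each. The Poincar\'e inequality on cubes then gives
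\begin{equation}\label{flat}
\beta L\,\nu(\varphi^2)\le\nu(\|\nabla\varphi\|^2).
\end{equation}

Write $a=1+\lambda\phi$. Choose $\epsilon>0$ so that $[c,c+2\epsilon]$ contains no critical value. The flow of $\nabla F/\|\nabla F\|^2$ is a $C^1$ diffeomorphism from $\{F=c\}\times[0,2\epsilon]$ onto $T=\{c\le F\le c+2\epsilon\}$. Under it, $\phi\nu$ is comparable, uniformly in $\beta$, to a multiple of the product of surface measure and $(1-e^{-\vartheta t^2})e^{-\beta t}dt$. The second factor is log-concave. After normalization its Poincar\'e constant is at most $12$ times its variance \cite{Bobkov}, hence bounded. The compact manifold $\{F=c\}$ has finitely many components. By tensorization,
\[
\nu(\phi\varphi^2;T)\le C\nu(\phi\|\nabla\varphi\|^2;T)
\]
under one linear constraint for each component.

Let $\chi$ be a cutoff equal to $0$ on $\{F\le c+\epsilon\}$ and to $1$ on $\{F\ge c+2\epsilon\}$. Impose the constraints of \eqref{flat} on $\chi\varphi$ as well. Since $\phi\ge1/C$ on the support of $\chi$,
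\[
\nu(\phi\varphi^2)\le\nu(\phi\varphi^2;T)+C\nu(\|\nabla(\chi\varphi)\|^2)\le C\nu(\phi\|\nabla\varphi\|^2).
\]
Multiply by $\lambda$ and combine with \eqref{flat}. Definition~\ref{Gamma} then holds with $m=O(\beta^{n/2})$ and $\kappa'=O(\beta)$. \qed

\subsection{Proof of Theorem~\ref{sharp}}

We return to the rescaled coordinates and no longer assume $B\le c_0$. Constants may now depend on $F,n,\beta,c,\vartheta$. Along the sequence, $r\to0$ and $\bh\to0$. We must show that $H_\nu(\hn)\to0$ if and only if $\bh\log(1/r)\to0$. Lemma~\ref{lyap} gives $K(e^{V/4})\le(1-\bh/C)e^{V/4}+C\bh$, so
\begin{equation}\label{tight}
\hn(e^{V/4})\le C .
\end{equation}

Regard $h$ as a function of $u$, with primes denoting derivatives in $u$. Put
\[
G=\|\nabla u\|^2,\qquad\ell=\sqrt{r^2+u^2},\qquad\ell_1=\min\{\ell,1\},\qquad\se_1=\frac{\bh u^+}{\ell^2},\qquad\se_2=\frac{\sqrt{\bh}\,r}{\ell^2}.
\]
Fix $s_0\in(0,\frac14]$ such that $G\ge1/C$ on $\{|u|\le2s_0\}$. We have
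\[
h\le C\bh\ell_1^2,\qquad\|b\|\le C\bh\ell_1\sqrt{1+u^+},\qquad h/\ell^3\le C(\se_1+\se_2).
\]
For a step from $x$, let $\cA=\{\sqrt h\,\|Z\|\le c_1\ell_1\}$ with $c_1$ small. On $\cA$, every $y$ within distance $\|b\|+\sqrt{2h}\|Z\|$ of $x$ satisfies $|u(y)-u(x)|\le\ell/4$. Moreover
\begin{equation}\label{Ac}
\Prob_x(\cA^c)\le Ce^{-\ell_1^2/(Ch)}\le Ce^{-1/(C\bh)} .
\end{equation}

Let $s\in[r,s_0]$ and let $j\in C^3(\R)$ be supported in $[-s,s]$. Define
\[
\|j\|=\max_{0\le i\le3}\sup_u\ell^i|j^{(i)}(u)|,\qquad\Phi(u)=-\int_u^\infty\frac jh,\qquad\mathcal Dj(x)=\E_x[\Phi(u(Y))-\Phi(u(x));\cA].
\]
The map $\mathcal D$ is linear, and $\mathcal Dj=0$ on $\{|u|>2s\}$. We also write $\Phi$ for $\Phi\circ u$. Fix a smooth $\Lambda_0:\R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$.

\begin{lemma}\label{layer}
On $\{|u|\le2s\}$ we have $|\mathcal Dj-Gj'|\le C\|j\|(1+\se_1+\se_2)$. For $j=\Lambda_0(u/s)$ we also have there
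\[
\mathcal Dj\le Gj'-\se_1/C+C\se_2+C(1+\bh/s).
\]
\end{lemma}

\begin{proof}
We may assume $\|j\|\le C$. On $I=[u-\ell/4,u+\ell/4]$, the functions $h$ and $\ell$ are comparable to their values at $u$. On $I\setminus\{0\}$ we have $|\Phi^{(i)}|\le C/(h\ell^{i-1})$ for $1\le i\le4$, and $\Phi''$ is continuous at $0$. Smoothness of $V$ gives
\[
u(Y)-u=\mathsf d+O\bigl(h(1+\|Z\|^2)\bigr),\qquad\mathsf d=Gh'+\sqrt{2h}\,\nabla u\cdot Z .
\]
On $\cA$ both $u(Y)$ and $u+\mathsf d$ lie in $I$. So replacing $u(Y)$ by $u+\mathsf d$ changes $\mathcal Dj$ by $O(1)$.

The variable $\mathsf d$ is Gaussian, with mean $\mathsf m=Gh'=O(h/\ell)$ and variance $\mathsf v=2Gh$. Expand $\Phi(u+\mathsf d)$ by Taylor's formula. By \eqref{Ac}, removing the restriction to $\cA$ from the moments of $\mathsf d$ costs $O(h^{3/2}/\ell^4)$. The leading terms are $\Phi'\mathsf m+\frac12\Phi''\mathsf v=G(h\Phi')'=Gj'$.

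If $|u|\le r$, a second-order expansion leaves $O(\sqrt h/\ell^2)=O(\se_2)$. If $|u|>r$, then $0\notin I$, and a third-order expansion leaves $O(h/\ell^3)$. This proves the first claim, and also the second unless $r<u\le s/4$.

In that range $j=1$ on $I$, and we expand to fourth order. The terms after $Gj'$ are
\[
\tfrac12\Phi''\mathsf m^2+\tfrac12\Phi'''\mathsf m\mathsf v+\tfrac18\Phi''''\mathsf v^2+O(h^{3/2}/\ell^4).
\]
If $h$ were exactly $\bh u^2$, the three terms would sum to $(-4+12-12)\bh G^2/u$. For $i\le3$, the true quantities $u^ih^{(i)}/(\bh u^2)$ differ from those of $\bh u^2$ by $O(r^2/u^2+u^2)$, and $h/(\bh u^2)$ is bounded above and below. So the last display equals
\[
\frac{\bh}{u}\Bigl(-4G^2+O\bigl(r^2/u^2+u^2+\sqrt{\bh}\bigr)\Bigr)\le-\se_1/C+C\se_2+C.\qedhere
\]
\end{proof}

\paragraph{Necessity.}
Suppose that $H_\nu(\hn)\to0$, but $\bh\log(1/r)\ge t$ along a subsequence, for some $t\in(0,1]$. Let $W$ be smooth and nondecreasing, with $W=0$ on $(-\infty,1]$ and $W=\log$ on $[2,\infty)$. For fixed $s\le s_0$ take
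\[
j(u)=\Lambda_0(u/s)\Bigl(1+\epsilon t\,\frac{\log r+W(u/r)}{\log(1/r)}-A\sqrt{\bh}\,\arctan\frac ur\Bigr),
\]
where $\epsilon\le\frac12$ and $A$ will be chosen. Eventually $j\ge0$ and $\|j-\Lambda_0(\cdot/s)\|\le C(\epsilon+A\sqrt{\bh})$. Uniformly in $u$,
\[
j'\le s^{-1}\Lambda_0'(u/s)(1-\epsilon t\one_{\{u<0\}})+\Lambda_0(u/s)(C\epsilon\,\se_1-A\se_2)+o(1).
\]
Both $\Phi$ and $h$ are nondecreasing in $u$. So the contribution of $\cA^c$ to $K\Phi-\Phi$ is nonpositive if $u\ge s$. If $u<s$, it is at most
\[
Ch^{-1}\E_x[|u(Y)-u|;\cA^c]\le Ch^{3/2}/\ell^4\le C\sqrt{\bh}\,(\se_1+\se_2).
\]

Apply the second part of Lemma~\ref{layer} to $\Lambda_0(\cdot/s)$ and the first part to the rest of $j$. Choose $\epsilon$ small and $A$ large, independently of $s$. On $\{|u|\le s/2\}$ the total coefficients of $\se_1$ and $\se_2$ are then eventually negative. Elsewhere $\se_1+\se_2=o(1)$. Hence, uniformly in $x$,
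\[
K\Phi-\Phi\le s^{-1}G\Lambda_0'(u/s)(1-\epsilon t\one_{\{u<0\}})+C\one_{\{|u|\le2s\}}+o(1).
\]
The left side has $\hn$-integral zero, and $\hn\to\nu$ in total variation by Pinsker's inequality. Pass to the limit, and then let $s\to0$. The coarea formula gives
\[
0\le-\epsilon t\int_{\{u=0\}}\|\nabla u\|\,\nu\,dS<0,
\]
a contradiction.

\paragraph{Sufficiency.}
Suppose that $\bh\log(1/r)\to0$. Along terms with $h_0<\lambda^{-3}$, the bound $\Gamma\le(1+\lambda)\kappa$ gives $B\to0$, and Theorem~\ref{main} with $\rho_0=\hn$ proves the claim. So assume $h_0\ge\lambda^{-3}$. By \eqref{Ac}, $\sup_x\Prob_x(\cA^c)=o(h_0)$.

\emph{Step 1: matching across the level set.} Let $\chi\in C_b^2$. Integrate against $\hn$ the identity
\[
K(\chi\Phi)-\chi\Phi=\chi(K\Phi-\Phi)+\Phi(K\chi-\chi)+\E_x[(\chi(Y)-\chi)(\Phi(Y)-\Phi)].
\]
Since $|\Phi|\le2s\|j\|/h_0$, the event $\cA^c$ contributes $o(1)\|j\|$ to the first and last terms. The rest of the last term is $O(\|j\|)\one_{\{|u|\le2s\}}$. The middle term is $O(s\|j\|)$ on $\{u\le0\}$ and vanishes on $\{u\ge s\}$. In between it is $O(\|j\|)$, because $|\Phi|\le C\|j\|/(\bh\ell)$ and $|K\chi-\chi|\le C_\chi\bh\ell$.

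Let $M=\sup_{s'\ge r}\hn(|u|\le s')/s'<\infty$. Summing over dyadic scales gives
\[
\hn(\se_1+\se_2;|u|\le1)\le CM\bigl(\bh\log(1/r)+\sqrt{\bh}\bigr)=o(M).
\]
By Lemma~\ref{layer}, uniformly in $j$ and $s$,
\begin{equation}\label{match0}
|\hn(\chi Gj')|\le C_\chi\|j\|\bigl(s+\hn(|u|\le2s)+o(1+M)\bigr).
\end{equation}
Take $\chi=1$ and $j=\Lambda_0(u/s_0)\arctan(u/s')$ with $r\le s'\le s_0/2$. Then $\|j\|\le C$ and $j'\ge(2s')^{-1}\one_{\{|u|\le s'\}}-C$. So $M\le C+o(M)$, that is,
\begin{equation}\label{thin}
\hn(|u|\le s)\le Cs\qquad\text{for all }s\ge r .
\end{equation}

By \eqref{tight} the laws $\hn$ are tight. Let $\mu$ be a weak limit point. Then $\mu(|u|\le s)\le Cs$ for all $s>0$, and \eqref{match0} gives
\begin{equation}\label{match}
\lim_{s\to0}s^{-1}\mu\bigl(\chi G\Lambda'(u/s)\bigr)=0\qquad\text{for all }\Lambda\in C_c^\infty(-1,1).
\end{equation}
By uniform approximation, \eqref{match} holds for every continuous $\chi$.

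\emph{Step 2: $\mu=\nu$.} The set $\{u>0\}$ has finitely many components $O$, with disjoint closures. Let $\phi=1-e^{-u^2}$. For $\varphi\in C_c^\infty(O)$, we have uniformly
\[
(K\varphi-\varphi)/\bh\to\mathcal L_+\varphi:=\nu^{-1}\nabla\cdot(\nu\phi\nabla\varphi).
\]
Hence $\mu(\mathcal L_+\varphi)=0$, and clearly $\nu(\mathcal L_+\varphi)=0$. The diffusion generated by $\mathcal L_+$ has Lipschitz coefficients. It never reaches $\partial O$, because the drift and diffusion coefficient of $\log u$ are bounded near $\partial O$. Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK} says that, for such a well-posed diffusion, a probability measure annihilating $\mathcal L_+C_c^\infty(O)$ is invariant. An elliptic diffusion on a connected open set has at most one invariant law. So $\mu=c_O\nu$ on $O$, for some $c_O\ge0$.

Let $\Omega=\{u<0\}$, a bounded open set with $C^2$ boundary, and let $\mathcal L=\Delta-\nabla V\cdot\nabla$. Suppose $\varphi\in C^2$ is locally constant on a neighborhood of $\{u\ge0\}$. Since $\Prob_x(\cA^c)=o(h_0)$, we have $(K\varphi-\varphi)/h_0\to\mathcal L\varphi$ uniformly. Therefore
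\begin{equation}\label{inside}
\mu(\mathcal L\varphi)=0 .
\end{equation}
Let $f_0$ solve $\mathcal Lf_0=0$ in $\Omega$ with $f_0=c_O$ on each $\partial O$. Given $\psi\in C_c^\infty(\Omega)$, let $\varphi$ solve $\mathcal L\varphi=\psi$ in $\Omega$ with $\varphi=0$ on $\partial\Omega$. Both solutions lie in $W^{2,q}(\Omega)$ for all finite $q$ \cite[Theorem 9.15]{GT}, hence in $C^1(\bar\Omega)$, and they are $C^2$ in the interior. So there is a continuous $\chi$ with $\nabla\varphi=\chi\nabla u+o(1)$ and $\varphi=\chi u+o(|u|)$ as $u\uparrow0$.

Let $\zeta$ be smooth, equal to $0$ near $0$ and to $1$ on $(-\infty,-\frac12]$. Put $\Lambda(v)=1-(v\zeta(v))'$ for $v\le0$, and extend $\Lambda$ evenly. As $s\to0$, in $\Omega$,
\[
\mathcal L\bigl(\varphi\,\zeta(u/s)\bigr)=\psi-s^{-1}\chi G\Lambda'(u/s)+o(1/s)\one_{\{|u|\le s\}} .
\]
Now \eqref{inside}, \eqref{match}, the coarea formula and Green's identity give
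\[
\mu(\psi)=-\lim_{s\to0}s^{-1}\mu\bigl(\chi G\Lambda'(u/s);u>0\bigr)=\int_{\partial\Omega}f_0\,\chi\|\nabla u\|\,\nu\,dS=\nu(f_0\psi).
\]
So $\mu=f_0\nu$ on $\Omega$.

Next apply \eqref{inside} to a function $\varphi$ equal to $c_O$ near each $\bar O$. This gives $\nu(\nabla f_0\cdot\nabla\varphi;\Omega)=0$. Since $f_0-\varphi$ vanishes on $\partial\Omega$, also $\nu(\nabla f_0\cdot\nabla(f_0-\varphi);\Omega)=0$. Hence $\nabla f_0=0$. The density $\mu/\nu$ is therefore locally constant on $\R^n$, and $\mu=\nu$. Thus $\hn\to\nu$ weakly.

\emph{Step 3: a regularity estimate.} Let $P_t=e^{t\Delta}$, so that $K\psi(x)=P_{h(x)}\psi(x+b(x))$. Define
\[
\bar K\psi(x)=\frac1{h(x)}\int_0^{h(x)}P_t\psi(x+b(x))\,dt,\qquad\Pi=(h\hn)\bar K,\qquad h_+=\bh,\quad h_-=h_0 .
\]
Let $s\in[r,s_0]$. Let $\psi$ be bounded, measurable and supported in $\{\pm u\ge2s\}$, and put $\varphi=(1-\Delta)^{-1}\psi$. Take a cutoff $\chi$ equal to $1$ on $\{\pm u\ge2s\}$, supported in $\{\pm u\ge s\}$, with $\|\chi\|_{C^2}\le Cs^{-2}$. Invariance of $\hn$ gives
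\[
\Pi(\Delta(\chi\varphi))=\int\bigl((\chi\varphi)(x)-(\chi\varphi)(x+b)\bigr)\,\hn(dx)=O(h_\pm s^{-2}\|\varphi\|_{C^1}).
\]
For the plus sign we used $\hn(\|b\|)\le C\bh$. For the minus sign the integrand vanishes on $\{u>0\}$. Also $\Delta(\chi\varphi)=-\psi+O(s^{-2}\|\varphi\|_{C^1})\one_{\{\pm u\ge s\}}$, and $\Pi(\pm u\ge s)\le Ch_\pm$ because $\Prob_x(\cA^c)=o(h_0)$. The kernel of $(1-\Delta)^{-1}$ and its gradient lie in $L^1\cap L^{2n/(2n-1)}$. Therefore
\begin{equation}\label{kry}
|\Pi(\psi)|/h_\pm\le Cs^{-2}\|(1-\Delta)^{-1}\psi\|_{C^1}\le Cs^{-2}\|\psi\|_{L^{2n}} .
\end{equation}

\emph{Step 4: total variation.} Let $Q\subset\{\pm u>0\}$ be compact. The operator $(1-\Delta)^{-1}:L^\infty(Q)\to C_b^1$ is compact. By \eqref{kry}, the measures $\Pi|_Q/h_\pm$ are thus relatively compact in total variation. On $Q$, the measure $\hn\bar K$ differs from $\Pi/h$ by $o(1)$ in total variation, and $h_\pm/h$ converges uniformly. Since $\hn\bar K\to\nu$ weakly and $\nu(u=0)=0$, it follows that $\hn\bar K\to\nu$ in total variation.

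Fix $N$. Uniformly on $Q$, we have $\|b\|/\sqrt h\to0$, and $h$ varies by a factor $1+o(1)$ over distances $O(\sqrt h)$. So, up to $o(1)$ in total variation, $K^N(x,\cdot)$ is $\mathcal N(x,2Nh(x)I_n)$, and $\bar KK^N(x,\cdot)$ is a mixture of the laws $\mathcal N(x,2(N+t)h(x)I_n)$ with $t\in[0,1]$. These differ by at most $C/N$. The same facts and Fatou's lemma give $\liminf(\nu K)(y)\ge\nu(y)$ when $u(y)\ne0$. By Scheff\'e's lemma, $\|\nu K-\nu\|_{TV}\to0$. Exhausting $\{u\ne0\}$ by compact sets, we obtain
\[
\|\hn-\nu\|_{TV}\le\|\hn K^N-\hn\bar KK^N\|_{TV}+\|\hn\bar K-\nu\|_{TV}+N\|\nu K-\nu\|_{TV}\le C/N+o(1).
\]
Hence $\hn\to\nu$ in total variation.

\emph{Step 5: entropy.} For a Borel set $S$, H\"older's inequality gives $P_h\one_S\le C(P_{h/2}\one_S)^{1/3}$. Also $P_{h/2}\le2^{n/2}P_t$ for $t\in[h/2,h]$. So $K\one_S\le C(\bar K\one_S)^{1/3}$.

Suppose $S\subset\{\pm u\ge2s\}$. Where $\pm u\ge s$ we have $h\ge s^2h_\pm/C$, and elsewhere $K\one_S\le\Prob_x(\cA^c)\le r$. Now use $\hn(S)=\hn(K\one_S)$, Jensen's inequality and \eqref{kry}. Together with \eqref{thin}, this gives for every Borel set $S$ of Lebesgue measure $|S|$
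\[
\hn(S)\le Cs+C\bigl(s^{-4}|S|^{1/(2n)}\bigr)^{1/3},\qquad s\in[r,s_0].
\]
Optimizing in $s$ gives $\hn(S)\le C(r+|S|^{1/(14n)})$.

The set on which the density of $\hn$ exceeds $e^t$ has Lebesgue measure at most $e^{-t}$, and it is empty for $e^t>h_0^{-n/2}$. So $\hn((\log^+\hn)^2)\le C+Cr\log^2(1/h_0)\le C$. By \eqref{tight}, $\log^+(\hn/\nu)$ is bounded in $L^2(\hn)$. By Step 4 it tends to zero in $\hn$-probability. Hence $H_\nu(\hn)\le\hn(\log^+(\hn/\nu))\to0$. \qed

\subsection{Proof of Theorem~\ref{acc}}

We use the original coordinates, with $x_*=0$. Constants do not depend on $\beta$. For large $\|x\|$ the radial path shows that $\mathsf H(x)=F(x)$. Since $\mathsf H$ is continuous, $E_*$ is attained at some point $x_1$. For $F(x)\le c$ the gradient flow leads to $x_*$, so again $\mathsf H(x)=F(x)$. Fix $D\ge\max\{\mathsf H(x_1),\,c+\vartheta^{-1/2}\}-F_*$ such that $\|\nabla F\|\ge1$ outside $Q=\{F\le F_*+D\}$. This $D$ is admissible for all large $\beta$.

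\emph{Proof of (i).} For large $\beta$, \eqref{ground} gives
\[
\nu(\varphi^2;Q^c)\le\nu(\|\nabla\varphi\|^2)+\nu(\varphi^2;Q).
\]
Fix $\epsilon>0$ and a ball $U_*\subset\{F<F_*+\epsilon\}$ around $x_*$. Subtract from $\varphi$ its Lebesgue mean on $U_*$. For $x\in Q$, choose a connected finite union of balls $\Omega_x\subset\{F<\mathsf H(x)+\epsilon\}$ that contains $U_*$ and a ball $U_x\ni x$ on which $F>F(x)-\epsilon$. The Poincar\'e inequality on $\Omega_x$ gives
\[
\int_{U_x}\varphi^2\,dy\le C_x\int_{\Omega_x}\|\nabla\varphi\|^2\,dy.
\]

If $F(x)\le c$, then $ae^{-\beta F}\ge e^{-\beta(F(x)+\epsilon)}$ on $\Omega_x$. If $F(x)>c$, use $a\ge1$ on $\{F\le c+\epsilon\}$ and $a\ge\lambda/C_\epsilon$ elsewhere. This gives $ae^{-\beta F}\ge C_\epsilon^{-1}e^{-\beta(F(x)+E_*-\sigma+\epsilon)}$ on $\Omega_x$. Take finite subcovers of $Q$ and of $\{F\le c\}$. Since $\epsilon$ is arbitrary,
\[
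\Var_\nu\varphi\le e^{\beta(E_*-\sigma)+o(\beta)}\,\nu(a\|\nabla\varphi\|^2),
\]
and $(\kappa_0,p)=(e^{o(\beta)},\nu(F>c))$ is a weak Poincar\'e pair. With $a\equiv1$, the same argument bounds the Poincar\'e constant $C_P$ of $\nu$ by $e^{\beta E_*+o(\beta)}$.

For LSI, let $I=\rho(\|\nabla\log\rho\|^2)$. The Euclidean log-Sobolev inequality gives $\rho(\log\rho)\le I/2$. Also $F-F_*\le C\|\nabla F\|^2+C$ and $J_\nu(\rho)=I+\beta^2\rho(\|\nabla F\|^2)-2\beta\rho(\Delta F)$. Hence $H_\nu\le J_\nu+C\beta$ for large $\beta$. By \cite[Proposition 5.1.3]{BGL}, an inequality $H_\nu\le J_\nu+A$ and a Poincar\'e inequality give LSI with $1/\alpha\le C(1+(1+A)C_P)$. So we may take $\alpha=e^{-\beta E_*+o(\beta)}$, and then $\gamma_*=\lambda e^{-o(\beta)}$.

Laplace's method gives $p\le\nu(F>c-1/\beta)\le e^{-\beta(c-F_*)+o(\beta)}\le\varepsilon^2e^{o(\beta)}$. Thus $\delta_*=e^{o(\beta)}$. For $\eta=e^{-O(\beta)}$ we have $R=O(\beta)$, and $\Gamma\le C\beta^{n+1}$ by \eqref{Gpoly}. So some $\eta=e^{-o(\beta)}/\lambda$ satisfies both $B\le c_0$ and $C(R^7\kappa_0L\eta\delta_*+pB)\le\varepsilon/2$. The rate in Theorem~\ref{main} is then $\alpha\gamma_*\eta/\beta=e^{-\beta E_*+o(\beta)}$, which proves (i).

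\emph{Proof of (ii).} Let $\rho_0$ be $\nu$ conditioned on the ball $U$ of radius $1/\beta$ around $x_1$. Then $H_\nu(\rho_0)=-\log\nu(U)=\beta(F(x_1)-F_*)+o(\beta)$. Suppose $H_\nu(\rho_k)\le\varepsilon$ for all $k\ge N$.

We first bound $\eta$. Let $\psi=2n/\beta-2\langle x,\nabla F\rangle$. Then $\nu(\psi)=0$ and
\begin{equation}\label{virial}
\rho_{k+1}(\|x\|^2)-\rho_k(\|x\|^2)=\eta\rho_k(\psi)+\eta^2\rho_k(\|\nabla F\|^2).
\end{equation}
For large $\beta$ we have $\nu(e^{2|\psi|+\|x\|^2})\le C$. Apply the variational formula for entropy to $\pm\sqrt\varepsilon\,\psi$ and to $\|x\|^2$. For $k\ge N$ it gives $|\rho_k(\psi)|\le C\sqrt\varepsilon$ and $\rho_k(\|x\|^2)\le C$. So $\rho_k(\langle x,\nabla F\rangle)\ge n/(2\beta)$, and Cauchy--Schwarz gives $\rho_k(\|\nabla F\|^2)\ge1/(C\beta^2)$. Since the second moments stay bounded, \eqref{virial} forces
\[
\eta\le C\beta^2\sqrt\varepsilon .
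\]
In particular $B\to0$ by \eqref{Gpoly}, and Lemma~\ref{invariant} applies.

Write $\mathsf H_1=\mathsf H(x_1)$ and fix $0<\epsilon<E_*/3$. The component of $\{F<\mathsf H_1\}$ that contains $x_1$ does not contain $x_*$. Let $\varphi\in C_c^2$ take values in $[0,1]$ and vanish outside this component. Inside it, let $\varphi=1$ where $F\le\mathsf H_1-2\epsilon$ and $\varphi=0$ where $F\ge\mathsf H_1-\epsilon$. Then $\rho_0(\varphi)=1$ for large $\beta$, while $\rho_N(\varphi)\to0$ by Pinsker's inequality. It\^o's formula along one step gives
\[
|K\varphi-\varphi|\le C_\epsilon\eta\Bigl((1+\|\nabla F\|)\one_{\{F>\mathsf H_1-3\epsilon\}}+e^{-1/(C_\epsilon\eta)}\Bigr).
\]
Integrate against $\hn$. On $\cS$ use $\hn\le\frac32\nu$ and Laplace's method. On $\cS^c$ use Cauchy--Schwarz, \eqref{mom} and $R\ge\beta(\mathsf H_1-F_*)$. For large $\beta$ this gives
\[
\hn(|K\varphi-\varphi|)\le\eta\,e^{-\beta(\mathsf H_1-F_*-4\epsilon)}.
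\]

The restriction $\rho_0'$ of $\rho_0$ to $\cS$ has mass $1-o(1)$ and satisfies $\rho_0'\le2\hn/\nu(U)$. By invariance, the same bound holds for every $\rho_0'K^j$. Hence
\[
1-o(1)=\rho_0'(\varphi)-\rho_0'K^N(\varphi)\le\frac{2N}{\nu(U)}\,\hn(|K\varphi-\varphi|)\le N\eta\,e^{-\beta(E_*-5\epsilon)}.
\]
Since $\eta\le C\beta^2e^{-\sigma\beta/2}$ and $\epsilon$ is arbitrary, $N\ge e^{\beta(E_*+\sigma/2)-o(\beta)}$. \qed

\end{document}
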